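# Asymptotically exact bounds for tail probabilities of martingales using skewness and kurtosis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $M_n$ be a martingale with differences $X_k\le1$ and with non-random bounds on their conditional variances, skewness and kurtosis. Assume that for each $k$ the skewness bound or the kurtosis bound is finite. Bentkus and Juškevičius 2008 estimated $\mathbb P\{M_n\ge x\}$ by $e^2/2$ times a binomial tail. We replace $e^2/2$ by $2$ for all $n$ and $x$, at the price of shifting $x$ by $CL$, where $L$ depends only on the skewness and kurtosis bounds. Let $V$ be the total variance allowed by the hypotheses. For $x\ge0$ and small $\delta=L(x+\sqrt V)/V$, we find the largest possible tail probability with relative error $O(\delta)$. It is twice the tail of an explicit sum of two-point variables, which can be smaller than the binomial tail by an unbounded factor. The factor $2$ and the order of the error are optimal. For nonnegative conditional skewness we find the exact bound at all positive integers $x$ of the same parity as $n$. The absolute constants in the shift and in the error are not computed.

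## 1. Introduction and results

Hoeffding 1963 bounded the tails of sums of bounded random variables through Laplace transforms of Bernoulli sums. For refinements, see Talagrand 1995, Bentkus 2004 (B 2004 below), Bentkus, Kalosha and van Zuijlen 2006, and Pinelis 2006, 2014. Skewness and kurtosis were brought in by Bentkus and Juškevičius 2008 (BJ 2008 below). In this paper we solve their extremal problem asymptotically, in the whole range of moderate deviations.

We first recall their result. Let $M_k=X_1+\dots+X_k$, $M_0=0$, be a martingale with respect to $(\mathcal F_k)$, and put $s_k^2=\mathbb E(X_k^2|\mathcal F_{k-1})$. Call it *admissible* if, for $k=1,\dots,n$,
$$X_k\le1,\quad s_k^2\le\sigma_k^2,\quad \mathbb E(X_k^3|\mathcal F_{k-1})\ge\gamma_ks_k^3,\quad \mathbb E(X_k^4|\mathcal F_{k-1})\le\varkappa_ks_k^4. \tag{1.1}$$
The numbers $\sigma_k$, $\gamma_k$ and $\varkappa_k\ge1$ are non-random. The values $\sigma_k=\infty$, $\gamma_k=-\infty$, $\varkappa_k=\infty$ remove the corresponding condition. Write
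$$u(\gamma)=\sqrt{1+\gamma^2/4}-\gamma/2,\qquad 2v(\varkappa)=\varkappa+1+\sqrt{(\varkappa+1)^2-4},$$
$$A_k=\min\{u^2(\gamma_k),v(\varkappa_k)\},\qquad a_k=\min\{\sigma_k^2,A_k\},\qquad V=a_1+\dots+a_n .$$
Let $T_n$ be a sum of $n$ independent centered variables with values $1$ and $-V/n$. Lemmas 3.1 and 3.2 of BJ 2008 show that $s_k^2\le a_k$. Combined with B 2004, this gives their Theorem 1.4:
$$\mathbb P\{M_n\ge x\}\le\inf_{h<x}(x-h)^{-2}\,\mathbb E(T_n-h)_+^2. \tag{1.2}$$
At the atoms of $T_n$ the right-hand side is at most $(e^2/2)\,\mathbb P\{T_n\ge x\}$.

Thus skewness and kurtosis enter (1.2) only through a bound on the variance. We show that this reduction loses the optimal constant and, for some parameters, also the order of the tail.

The closest earlier results are the following.

- For *independent* summands with bounded third moments, Fan, Grama and Liu 2012, extending Talagrand 1995, improved Hoeffding's bound by Mills' ratio.
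- Fan, Grama and Liu 2013 and Fan and Shao 2022 proved Cramér expansions for martingales. They require an almost constant quadratic characteristic, and determine the tail only up to a factor $\exp\{O(x^3/V^2)\}$.
- Light 2023 and Batzaya, Bayarmagnai and Tegshjargal 2026 gave exponential bounds using higher moments.
- The factor $2$ comes from the reflection principle. It appears in Aleškevičienė 1979 for maxima of i.i.d. sums, and in Storopoli 2026 for adapted $[0,1]$-valued sums compared with Poisson tails.

The rest of this section states the results. Section 2 describes the tails of Bernoulli sums, and Section 3 contains the proofs.

Throughout, $c$ and $C$ are positive absolute constants which may change from line to line, and the constants in $O(\cdot)$ and $\asymp$ are absolute. An admissible martingale remains admissible after stopping. Hence, with suprema over admissible martingales,
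$$B_n(x):=\sup\mathbb P\{M_n\ge x\}=\sup\mathbb P\Big\{\max_{0\le k\le n}M_k\ge x\Big\}.$$
Pearson's inequality says that the kurtosis is at least one plus the squared skewness. So $X_k=0$ if $\sigma_k=0$ or $\gamma_k>\sqrt{\varkappa_k-1}$, and we exclude these trivial cases. We assume that *for each $k$ at least one of $\gamma_k$, $\varkappa_k$ is finite*, and put
$$L=1+\max_kA_k,\qquad \delta=\frac{L(x+\sqrt V)}{V}.$$

**Theorem 1.1.** *For all $n$ and all real $x$,*
$$B_n(x)\le2\,\mathbb P\{T_n\ge x-CL\}. \tag{1.3}$$
*If $x\ge0$ and $\delta\le c$, then*
$$B_n(x)\le(2+C\delta)\,\mathbb P\{T_n\ge x\}. \tag{1.4}$$

The sum $T_n$ need not be admissible. The next theorem replaces it by one that is. Put
$$b_k=\min\Big\{1,\sqrt{a_kv(\varkappa_k)}\Big\},\qquad \beta_k=a_k/b_k .$$
Let $\zeta_k$ be independent centered variables with values $b_k$ and $-\beta_k$, and let $Z_k=\zeta_1+\dots+\zeta_k$.

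A centered variable with values $b$ and $-rb$ has skewness $r^{-1/2}-r^{1/2}$ and kurtosis $r-1+1/r$. For $\zeta_k$ we have $r=\max\{a_k,1/v(\varkappa_k)\}$. The assumption $\gamma_k\le\sqrt{\varkappa_k-1}$ means that $1/v(\varkappa_k)\le u^2(\gamma_k)$. Hence $1/v(\varkappa_k)\le r\le A_k$, and $(Z_k)$ is admissible.

**Theorem 1.2.** *If $x\ge0$ and $\delta\le c$, then*
$$(2-C\delta)\,\mathbb P\{Z_n\ge x\}\le B_n(x)\le(2+C\delta)\,\mathbb P\{Z_n\ge x\}. \tag{1.5}$$
*The lower bound holds for the martingale $(Z_k)$ stopped on reaching $x$.*

For nonnegative skewness no error term is needed. Let $S_n$ be the simple symmetric random walk.

**Theorem 1.3.** *Assume that $X_k\le1$ and $\mathbb E(X_k^3|\mathcal F_{k-1})\ge0$ for all $k$. Then, for integers $x\ge1$ with $x\equiv n\pmod 2$,*
$$\mathbb P\Big\{\max_{k\le n}M_k\ge x\Big\}\le\mathbb P\{S_n\ge x\}+\mathbb P\{S_n>x\}. \tag{1.6}$$
*Equality holds for $M_k=S_k$.*

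For martingales with $|X_k|\le1$, exact bounds of this type are due to Bentkus 2001 and Dzindzalieta 2013. In Theorem 1.3 the differences need not be bounded from below.

**Remark 1.4.** Suppose that the parameters do not depend on $k$. If $a_1v(\varkappa_1)\ge1$, then $Z_n$ has the law of $T_n$, so the factor $2$ in (1.3) and (1.4) cannot be reduced. This covers every bound on skewness alone or on kurtosis alone. In Theorem 1.3 the extremal probability equals $2\mathbb P\{S_n\ge x\}-\mathbb P\{S_n=x\}$, and $\mathbb P\{S_n=x\}\asymp\delta\,\mathbb P\{S_n\ge x\}$ for small $\delta$. Hence the order of the error in (1.5) is optimal.

**Remark 1.5.** Fix $\sigma,\gamma,\varkappa$, the same for all $k$, with $\sigma^2v(\varkappa)<1$. Let $n\to\infty$ with $n^{2/3}\ll x\ll n$. Theorem 1.2, formula (2.5) below, and the expansion of $\log H$ in (2.5) up to the third cumulant give
$$\log\frac{B_n(x)}{\mathbb P\{T_n\ge x\}}\sim-\Big(1-\sigma^2-\sigma\sqrt{\varkappa-1}\Big)\frac{x^3}{6V^2}\to-\infty .$$
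For such parameters, (1.2) is not sharp up to any constant factor.

**Remark 1.6.** A bound on the variance alone does not give the factor $2$. Take i.i.d. centered differences with variance $1$ and values $x/n$, $-n/x$, where $x=\sqrt n/2$. Then $\mathbb P\{M_n\ge x\}\to e^{-1/4}$, which is more than $2.5$ times the limit of $\mathbb P\{T_n\ge x\}$.

**Remark 1.7.** We do not compute $c$ and $C$. When $\delta$ is not small, (1.2) may be numerically better than (1.3), and we do not claim that (1.3) is sharp there. For equal parameters other than those of Theorem 1.3, we do not know whether the shift in (1.3) can be removed at the atoms of $T_n$.

## 2. An analytic description of tails of Bernoulli sums

By a *Bernoulli sum* we mean a sum of independent centered variables, each taking two values at distance at most $1$. We write $\Phi$ and $\varphi$ for the standard normal distribution function and density, $\bar\Phi=1-\Phi$, and $\Theta(z)=e^{z^2/2}\bar\Phi(z)$.

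Let $Y$ be a Bernoulli sum, possibly with an independent centered normal variable added. Put $t=\operatorname{Var}Y$ and $K(\lambda)=\log\mathbb Ee^{\lambda Y}$. Let $\mathbb P_\lambda$ have density $e^{\lambda Y-K(\lambda)}$. Under $\mathbb P_\lambda$ the summands remain independent, and the third absolute central moment of each two-point summand is at most its variance. Hence $|K'''|\le K''$, and
$$e^{-\lambda}t\le K''(\lambda)\le e^\lambda t,\qquad\lambda\ge0. \tag{2.1}$$
By the Berry–Esseen theorem, for $0\le\lambda\le1$,
$$\sup_y\Big|\mathbb P_\lambda\{Y\le y\}-\Phi\Big(\frac{y-K'(\lambda)}{\sqrt{K''(\lambda)}}\Big)\Big|\le\frac C{\sqrt t}. \tag{2.2}$$
The next lemma is a form of Cramér's method; compare Talagrand 1995 and Fan, Grama and Liu 2012.

**Lemma 2.1.** *Let $Y$ be a Bernoulli sum with variance $V$. Let $x\ge0$ and $\delta=(x+\sqrt V)/V\le c$. Define $\lambda$ by $K'(\lambda)=x$, and put $H=e^{K(\lambda)-\lambda x}=\inf_{h\ge0}\mathbb Ee^{h(Y-x)}$. Then*
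$$\lambda=(1+O(\delta))\,x/V,\qquad K''(\lambda)=(1+O(\delta))\,V. \tag{2.3}$$
*Let $\varphi_\lambda$ be the centered normal density with variance $K''(\lambda)$. If $G(y)=F(y)e^{-\lambda y}$ has finite total variation $\|G\|$, then*
$$\mathbb EF(Y-x)=H\Big(\int G\varphi_\lambda+O\big(\|G\|/\sqrt V\big)\Big). \tag{2.4}$$
*Moreover,*
$$\mathbb P\{Y\ge x\}=(1+O(\delta))\,H\,\Theta(x/\sqrt V),\qquad H/\sqrt V\asymp\delta\,\mathbb P\{Y\ge x\}. \tag{2.5}$$

*Proof.* Integrating (2.1) gives (2.3). Since $\mathbb EF(Y-x)=H\,\mathbb E_\lambda G(Y-x)$, integration by parts and (2.2) give (2.4). For $F=\mathbb I_{[0,\infty)}$ the integral in (2.4) equals $\Theta(\lambda\sqrt{K''(\lambda)})$. Now (2.5) follows from (2.3), from the relations $\Theta(z)\asymp1/(1+z)$ and $|z\Theta'(z)|\le C\Theta(z)$ for $z\ge0$, and from $1+x/\sqrt V=\delta\sqrt V$. $\square$

## 3. Proofs

We start with a normalization. The skewness condition if $A_k=u^2(\gamma_k)$, or Pearson's inequality if $A_k=v(\varkappa_k)$, shows that the conditional skewness is at least $(1-A_k)/\sqrt{A_k}$. Since $s_k^2\le A_k$ and $|X|^3=2X_+^3-X^3$,
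$$\mathbb E(|X_k|^3|\mathcal F_{k-1})\le\big(2+(A_k-1)_+\big)s_k^2\le2Ls_k^2 .$$
Also $b_k+\beta_k\le L$ and $1+V/n\le L$.

In the proofs of Theorems 1.1 and 1.2 we divide all variables and $x$ by $L$, and keep the notation. Then $Z_n$ and $T_n$ are Bernoulli sums of variance $V$, and $\delta=(x+\sqrt V)/V$. Drop the index $k$ and write $\mathbb E$ for the conditional expectation. The conditional law of $X=X_k$ satisfies
$$X\le1,\qquad\mathbb EX=0,\qquad s^2=\mathbb EX^2\le a=b\beta\le1,\qquad\mathbb E|X|^3\le2s^2. \tag{3.1}$$
According to which term gives the minimum in the definition of $b_k$, it also satisfies one of
$$\text{(i) } X\le b;\qquad\qquad\text{(ii) } b\ge\beta\ \text{ and }\ \mathbb EX^4\le\big(1+(b-\beta)^2/a\big)s^4. \tag{3.2}$$

*Proof of Theorem* **1.1**. We deduce it from Theorem 1.2.

Let $x\ge0$ and $\delta\le c$. The proof of Theorem 3 in Hoeffding 1963 shows that $\mathbb Ee^{hZ_n}\le\mathbb Ee^{hT_n}$ for $h\ge0$. Applying (2.5) to both sums, we get $\mathbb P\{Z_n\ge x\}\le(1+C\delta)\mathbb P\{T_n\ge x\}$. This proves (1.4).

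For $Y=T_n$ and $0<y\le\sqrt V$, (2.2) gives
$$\mathbb P\{x-y\le T_n<x\}\ge H\,\mathbb P_\lambda\{x-y\le T_n<x\}\ge H(cy-C)/\sqrt V .$$
Take for $y$ a large absolute constant and use (2.5). Then (1.3) follows from (1.4) when $x\ge0$ and $\delta\le c$.

It remains to prove (1.3) for the other $x$. Write $G(y)=\mathbb P\{T_n\ge y\}$. A binomial median is within distance $1$ of the mean (Kaas and Buhrman 1980), so $G(-1)\ge1/2$. Thus (1.3) is trivial when $x$ is below any fixed absolute constant.

If $x>0$ and $\delta>c$, then $V\le C_1(x+1)$ for an absolute constant $C_1$. Put $y=2C_1$ and assume that $x\ge2y+3$. A centered variable $\varepsilon$ with values $b,-\beta$ satisfies
$$\mathbb E\,\varepsilon g(\varepsilon)=b\beta\,\frac{g(b)-g(-\beta)}{b+\beta}.$$
Applying this to each summand of $T_n$, we obtain, for $h>0$,
$$h\,\mathbb E(T_n-h)_+\le\mathbb E\,T_n(T_n-h)_+\le VG(h-1).$$
Hence $\mathbb E(T_n-h)_+\le yG(h-1)$ for $h\ge(x+1)/2$. Using this twice,
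$$\mathbb E(T_n-x+y)_+^2=2\int_{x-y}^\infty\mathbb E(T_n-h)_+\,dh\le2y\,\mathbb E(T_n-x+y+1)_+\le2y^2G(x-y-2).$$
Now (1.2) with $h=x-y$ gives (1.3). $\square$

The proof of Theorem 1.2 uses three lemmas. They provide two bounds for the probability of reaching a level at distance $d$. One is used within a fixed number of standard deviations of the level, and the other beyond that.

The first lemma follows the classical method of majorizing by Hermite interpolation polynomials. We write $f[y_0,\dots,y_j]$ for divided differences.

**Lemma 3.1.** *Assume (3.1), (3.2) and $b+\beta\le1$. Let $f\in C^4(-\infty,1]$ be bounded, with $f''\ge0$ and $0\le f''''\le f'''/4$. Then $\mathbb Ef(X)\le\mathbb Ef(\zeta)$, where $\zeta$ is centered with values $b,-\beta$.*

*Proof.* The function $f'''$ is nonnegative and nondecreasing, and $e^{-y/4}f'''(y)$ is nonincreasing. Therefore $f''(y)\ge\int_{-\infty}^yf'''\ge4f'''(y)$. Put $\mu=f'''(-1)$. For $y\le1$ we have $f''''(y)\le e^{1/2}\mu/4\le\mu$. Consequently,
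$$f_2:=f[b,-\beta,-\beta]\ge2\mu,\qquad f_3:=f[b,b,-\beta,-\beta]\ge\mu/6,\qquad f[b,b,-\beta,-\beta,y]\le\mu/24 .$$

Let $\ell$ be the linear function equal to $f$ at $b$ and $-\beta$, so that $\ell(0)=\mathbb Ef(\zeta)$. Put $m=b-\beta$, $\Delta=a-s^2\ge0$, and
$$r(y)=(y-b)(y+\beta)=y^2-my-a .$$
Then $\mathbb Er(X)=-\Delta$.

In case (i), Newton's formula gives $f\le\ell+f_2r$ on $(-\infty,b]$, and the claim follows.

In case (ii), it gives
$$\mathbb Ef(X)\le\ell(0)-f_2\Delta+f_3I+\mu Q/24,$$
where
$$I=\mathbb E\,r(X)(X+\beta)=\mathbb EX^3-ms^2-\beta\Delta,\qquad Q=\mathbb Er^2(X).$$
By Pearson's inequality, $\mathbb EX^3\le ms^3/\sqrt a\le ms^2$, so $I\le0$. Furthermore,
$$Q+2mI=\mathbb EX^4-m^2s^2-2as^2+a^2-2m\beta\Delta\le\Delta^2 .$$
Since $0\le m\le1$, we have $f_3I\le2mI\mu/24$. Therefore
$$\mathbb Ef(X)\le\ell(0)-2\mu\Delta+\mu\Delta^2/24\le\ell(0).\qquad\square$$

**Lemma 3.2.** *There exist an absolute constant $t_0$ and a function $w(d,t)\ge0$, defined for $d\ge-1$ and $t\ge t_0$, with the following properties.*

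(a) *$w(d,t)\le2\bar\Phi(d/\sqrt t)+C/\sqrt t$, and $w(d,t)\ge1$ for $d\le0$.*

(b) *If $X$ satisfies (3.1) and $d>0$, then $\mathbb Ew(d-X,t)\le w(d,t+a)$.*

*Proof.* Let $g(z)=z(1+z)^{-3}+\Lambda z\varphi(z)$. Differentiation gives
$$-(g''+zg'+g)=\frac{z^3-z^2-8z+6}{(1+z)^5}+\Lambda z\varphi(z).$$
The fraction is positive near $0$ and is asymptotic to $z^{-2}$ at infinity. So we can fix $\Lambda>0$ and $c_1>0$ such that the right-hand side is at least $c_1(1+z)^{-2}$ for all $z\ge0$. Put
$$w(d,t)=2\bar\Phi(z)+Nt^{-1/2}g(z),\qquad z=d/\sqrt t .$$
The constant $N\ge1$ is chosen below. We then take $t_0\ge4N^2$ large, so that in particular $z\ge-1/2$.

The function $g$ is bounded, and it is nonnegative for $z\ge0$. For $-1/2\le z\le0$ we have $|g(z)|\le C|z|$ and $2\bar\Phi(z)\ge1+c|z|$. This proves (a) when $t_0$ is large.

Now let $d\ge0$. We have
$$(zg)'=z(2-z)(1+z)^{-4}+\Lambda z(2-z^2)\varphi(z)\le Cz\varphi(z),$$
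because the left-hand side is negative for $z>2$. Hence, for large $t_0$,
$$\partial_tw=z\varphi(z)/t-\tfrac12Nt^{-3/2}(zg)'\ge0 .$$
With $\theta=t^{-3/2}(1+z)^{-2}$, we also have
$$\partial_tw-\tfrac12\partial_d^2w=-\tfrac12Nt^{-3/2}(g''+zg'+g)\ge\tfrac12Nc_1\theta .$$

Since $N/\sqrt t\le1$, there is an absolute constant $C_2$, not depending on $N$, such that
$$|\partial_d^3w(d',t)|\le C_2\theta\quad(d'\ge d-1),\qquad|\partial_t^2w(d,t')|\le C_2\theta\quad(t\le t'\le t+1).$$
Taylor's formula and (3.1) give
$$\mathbb Ew(d-X,t)\le w+s^2\big(\tfrac12\partial_d^2w+C_2\theta\big),\qquad w(d,t+s^2)\ge w+s^2\big(\partial_tw-C_2\theta\big).$$
For $N\ge4C_2/c_1$ we conclude that $\mathbb Ew(d-X,t)\le w(d,t+s^2)\le w(d,t+a)$. $\square$

For the third lemma, put
$$\psi(y)=\tfrac16\int_{\mathbb R}(y-s)_+^3e^{-2|s|}\,ds .$$
Then $\psi''''(y)=e^{-2|y|}$ and $\psi'''\ge\psi''''/2$. Both $\psi$ and $\psi'$ are $O(e^{2y})$ for $y\le0$ and $O(1+y^3)$ for $y\ge0$.

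**Lemma 3.3.** *Let $R$ be a Bernoulli sum, possibly empty. Let $\xi$ be an independent centered normal variable of variance $1/\delta$, and let $t=\operatorname{Var}(R+\xi)$. Put*
$$U(d)=2\,\mathbb P\{R+\xi\ge d\}+\delta\,\mathbb E\psi(\delta(R-d)).$$
*There is an absolute constant $z_0\ge1$ such that, for $\delta\le c$ and $d\ge z_0\sqrt t$,*
$$U''(d)\ge0,\qquad0\le U''''(d)\le-U'''(d)/4 .$$

*Proof.* Let $p$ be the density of $R+\xi$, and let $J=\mathbb Ee^{-2\delta|R-d|}$. Then
$$U''''=-2p'''+\delta^5J,\qquad-U'''-4U''''\ge2(p''+4p''')+\delta^4(\tfrac12-4\delta)J .$$
Also $U''\to0$ at $+\infty$, so $U''\ge0$ follows from $U'''\le0$. For small $\delta$ it therefore suffices to prove that
$$\min\{-p'''(d),\ p''(d)+4p'''(d)\}\ge-Ce^{-c/\delta}J. \tag{3.3}$$

We use the notation of Section 2 with $Y=R+\xi$. Let $p_\lambda(y)=e^{\lambda y-K(\lambda)}p(y)$ be the density of $Y$ under $\mathbb P_\lambda$. We claim that
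$$|p_\lambda^{(j)}(y)|\le Ct^{-1/2}\big(t^{-j/2}+e^{-1/\delta}\big),\qquad0\le j\le3,\quad0\le\lambda\le\tfrac18. \tag{3.4}$$

Let $\Delta_l(s)$ be the distance from $s$ to $(2\pi/l)\mathbb Z$. Consider a two-point variable with variance $a'$ whose values are at distance $l$. Its characteristic function has modulus at most
$$\exp\{-2a'l^{-2}\sin^2(ls/2)\}\le\exp\{-a'\Delta_l^2(s)/5\}.$$
Let $\rho$ be the variance of $R$ under $\mathbb P_\lambda$. By convexity of the exponential, the product of these bounds is at most a convex combination of functions $\exp\{-\rho\Delta_l^2/5\}$ with $l\le1$. We have $\Delta_l(s)\le|s|$, and $\rho+1/\delta\ge t/2$ by (2.1). So Fourier inversion reduces (3.4) to estimating
$$\int|s|^j\exp\{-t\Delta_l^2(s)/10-s^2/(4\delta)\}\,ds .$$
Split the line into intervals of length $2\pi/l$ centered at the points $2\pi m/l$. The interval with $m=0$ contributes at most $Ct^{-(j+1)/2}$. On an interval with $m\ne0$ we have $|s|\ge\pi|m|$, and its contribution is at most $Ct^{-1/2}e^{-m^2/\delta}$. This proves (3.4).

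Suppose first that $d>K'(1/8)$. By (2.1), $d\ge t/9\ge1/(9\delta)$ and $K(1/8)\le t/120$. Hence $K(1/8)-d/8\le-d/20$, and (3.4) with $\lambda=1/8$ gives $|p^{(j)}(d)|\le Ce^{-d/20}$. By Jensen's inequality, $J\ge e^{-2\delta(d+\sqrt t)}\ge e^{-4\delta d}$. So (3.3) holds for small $\delta$.

Suppose next that $d=K'(\lambda)$ with $\lambda\le1/8$. Then $\lambda\sqrt t\ge z_0/2$ by (2.1). Under $\mathbb P_\lambda$, write $Y=Y'+\xi'$, where $\xi'$ is centered normal with variance $1/(2\delta)$ and independent of $Y'$. Then $Y'$ has mean $d$ and variance of order $t$. By the Berry–Esseen theorem, for small $\delta$,
$$\mathbb P_\lambda\{|Y'-d|\le\delta^{-1/2}\}\ge c\,\delta^{-1/2}t^{-1/2}.$$
The density of $\xi'$ is at least $c\,\delta^{1/2}$ on $[-\delta^{-1/2},\delta^{-1/2}]$. Therefore $p_\lambda(d)\ge ct^{-1/2}$.

Leibniz's rule and (3.4) now give, for $j=2,3$ and large $z_0$,
$$\Big|(-1)^j\frac{p^{(j)}(d)}{p(d)}-\lambda^j\Big|\le C\sum_{i=1}^j\lambda^{j-i}\big(t^{-i/2}+e^{-1/\delta}\big)\le\frac{\lambda^j}4+Ce^{-1/\delta}.$$
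Since $3\lambda^2/4\ge5\lambda^3$, the left-hand side of (3.3) is at least $-Ce^{-1/\delta}p(d)$. Finally, $y^2/2\ge2|y|-2$ implies $p(d)\le\sqrt\delta\,e^{2\delta}J\le J$ for small $\delta$. This proves (3.3). $\square$

*Proof of Theorem* **1.2**. Write $P=\mathbb P\{Z_n\ge x\}$, and take $\lambda$ and $H$ from Lemma 2.1 with $Y=Z_n$. Thus $\lambda\le3\delta/2$ and $H/\sqrt V\le C\delta P$. Put $R_k=Z_n-Z_k$ and $\rho_k=\operatorname{Var}R_k$.

*The upper bound.* Let $t_k=\rho_k+1/\delta$, and let $U_k$ be the function of Lemma 3.3 for $R=R_k$. Then $\mathbb EU_k(d-\zeta_k)=U_{k-1}(d)$. For an absolute constant $D$, define
$$W_k(d)=\min\{w(d,t_k),\ U_k(d-D)\},\qquad d\ge-1 .$$
Put $z_1=z_0+1$, and assume that $\delta$ is so small that $\delta^{-1/2}\ge D+1$ and $1/\delta\ge t_0$. For $-1\le d\le z_1\sqrt{t_k}$, (2.2) gives
$$U_k(d-D)\ge2\bar\Phi\Big(\frac{d-D}{\sqrt{t_k}}\Big)-\frac C{\sqrt{t_k}}\ge2\bar\Phi\Big(\frac d{\sqrt{t_k}}\Big)+\frac{2D\varphi(z_1)-C}{\sqrt{t_k}} .$$
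Fix $D$ so large that, by Lemma 3.2(a), the last expression is at least $w(d,t_k)$. Then
$$W_k(d)=w(d,t_k)\qquad\text{for }-1\le d\le z_1\sqrt{t_k}. \tag{3.5}$$
In particular, $W_k\ge1$ on $[-1,0]$.

We claim that
$$\mathbb E\big(W_k(d-X_k)\,|\,\mathcal F_{k-1}\big)\le W_{k-1}(d),\qquad d>0. \tag{3.6}$$
By Lemma 3.2(b), the left-hand side is at most $w(d,t_{k-1})$. In view of (3.5), this settles the case $d\le z_1\sqrt{t_{k-1}}$. For larger $d$ we have $d-D-1\ge z_0\sqrt{t_k}$. By Lemma 3.3, the function $f(y)=U_k(d-D-y)$ then satisfies the conditions of Lemma 3.1. Hence the left-hand side of (3.6) is also at most $U_{k-1}(d-D)$, and (3.6) follows.

Stop the process $W_k(x-M_k)$ when $M_k$ first reaches $x$. By (3.6) the result is a nonnegative supermartingale, and it is at least $1$ at that time. Therefore
$$B_n(x)\le U_0(x-D)=2\,\mathbb P\{Z_n+\xi\ge x-D\}+\delta\,\mathbb E\psi(\delta(Z_n-x+D)). \tag{3.7}$$

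The probability in (3.7) equals $P+\mathbb E(F_1+F_2)(Z_n-x)$, where
$$F_1(y)=\Phi(y\sqrt\delta)-\mathbb I\{y\ge0\},\qquad F_2(y)=\Phi((y+D)\sqrt\delta)-\Phi(y\sqrt\delta).$$
The functions $G_i=F_ie^{-\lambda y}$ have total variation $O(1)$, and $\int G_2=O(1)$. The function $F_1$ is odd away from $0$, and $|F_1(y)|\le e^{-\delta y^2/2}$. Hence
$$\Big|\int G_1\varphi_\lambda\Big|\le\frac C{\sqrt V}\int_0^\infty e^{-\delta y^2/2}\sinh(\lambda y)\,dy\le\frac C{\sqrt V}.$$
By (2.4), the probability in (3.7) is at most $P+CH/\sqrt V\le(1+C\delta)P$.

It remains to show that the expectation in (3.7) is at most $CP$.

- If $x\le\sqrt V$, then $P\ge c$ and $\delta\le2/\sqrt V$. The expectation is at most $C(1+\delta^3\mathbb E|Z_n|^3)\le C$.
- If $x>\sqrt V$, then $\delta/3\le\lambda\le3\delta/2$. The function $\psi(\delta(y+D))e^{-\lambda y}$ has integral $O(1/\delta)$ and total variation $O(1)$. By (2.4), the expectation is at most $CH/(\delta\sqrt V)\le CP$.

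This proves the upper bound.

*The lower bound.* For $x=0$ it follows from (2.2), since $B_n(0)=1$. Let $x>0$ and $\tau=\min\{k:Z_k\ge x\}$. Then $Z_\tau<x+1$, and (2.2) applied to $R_k$ gives
$$P\le\tfrac12\mathbb P\{\tau\le n\}+C\,\mathbb E\big[(1+\rho_\tau)^{-1/2};\ \tau\le n\big]. \tag{3.8}$$
Put $r_*=1/(8\delta^2)\le V/8$. We show that
$$\mathbb P\{\tau\le n,\ \rho_\tau\le r\}\le C\delta^{3/2}r^{3/4}P,\qquad1\le r\le r_*. \tag{3.9}$$

Choose $i<j$ with $r<\rho_j\le r+1$ and $r_*<\rho_i-\rho_j\le r_*+1$. Then $\operatorname{Var}Z_i\ge V/2$. Put
$$Y_0=Z_j-Z_i,\qquad Y_1=\max_{i\le k\le j}(Z_k-Z_j),\qquad Y_2=\max_{j\le k\le n}(Z_k-Z_j).$$
On the event in (3.9) we have $\tau>j$. Hence $x-Y_2\le Z_i+Y_0<x$ and $Y_1\le Y_2$.

Condition on $(Y_0,Y_1,Y_2)$, and apply (2.2) to $Z_i$ under its conjugate measure. Since $\mathbb Ee^{\lambda Z_i}\le\mathbb Ee^{\lambda Z_n}$, the probability in (3.9) is at most
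$$\frac{CH}{\sqrt V}\,\mathbb E\big[e^{\lambda(Y_0+Y_2)}(1+Y_2);\ Y_1\le Y_2\big]\le C\delta P\sqrt r\;\mathbb P\{Y_1\le Y_2\}^{1/2}. \tag{3.10}$$
Here we used the Cauchy–Schwarz and Doob inequalities, together with $\lambda^2r_*\le C$.

To estimate the last probability we use a standard association argument, going back to Kozlov 1976. The variable $Y_1$ is the maximum of the partial sums of $-\zeta_j,-\zeta_{j-1},\dots,-\zeta_{i+1}$, and the full sum is $-Y_0$. Stop these sums when they first exceed $y\ge0$. The stopped value is at most $y+1$ and has mean zero. Hence
$$y+1\ge\mathbb E\big[(Y_0)_+;\ Y_1\le y\big]\ge\mathbb E(Y_0)_+\;\mathbb P\{Y_1\le y\}.$$
The second step is Harris's inequality, since $(Y_0)_+$ and $\mathbb I\{Y_1\le y\}$ are both nondecreasing functions of the independent variables $\zeta_k$. By (2.2), $\mathbb E(Y_0)_+\ge c/\delta$. As $Y_2$ is independent of $Y_1$, we get
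$$\mathbb P\{Y_1\le Y_2\}\le C\delta(1+\mathbb EY_2)\le C\delta\sqrt r .$$
Together with (3.10), this proves (3.9).

Split the expectation in (3.8) according to the dyadic range of $\rho_\tau$. By (3.9), it is at most
$$C\delta\,\mathbb P\{\tau\le n\}+C\delta^{3/2}P\sum_{1\le2^m\le r_*}2^{m/4}\le C\delta\big(\mathbb P\{\tau\le n\}+P\big).$$
So (3.8) gives $\mathbb P\{\tau\le n\}\ge(2-C\delta)P$. $\square$

*Proof of Theorem* **1.3**. We return to the original units. Let $\eta_1,\eta_2$ be uniform on $[-1,1]$, independent of each other and of the walk, and put
$$f_n(d)=2\,\mathbb P\{S_n+\eta_1+\eta_2\ge d\}.$$
For $x\equiv n\pmod2$, the value $f_n(x)$ is the right-hand side of (1.6). By the reflection principle it equals $\mathbb P\{\max_{k\le n}S_k\ge x\}$. Also $f_n\ge1$ on $(-\infty,0]$, and $2f_{n+1}(d)=f_n(d-1)+f_n(d+1)$.

By the supermartingale argument used for (3.7), it suffices to prove the following. For $f=f_n$ with $n\ge0$, for $d>0$, and for $Y\ge-1$ with $\mathbb EY=0$ and $\mathbb EY^3\le0$,
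$$\mathbb E\min\{1,f(d+Y)\}\le\tfrac12\big(f(d-1)+f(d+1)\big). \tag{3.11}$$

Let $j=j(x)$ be the integer nearest to $x$ among those with $j\equiv n+1\pmod 2$. The function $f$ is $C^1$, the function $f-1$ is odd, and almost everywhere
$$f''(x)=\tfrac12\big(\mathbb P\{S_n=j-1\}-\mathbb P\{S_n=j+1\}\big)=j\pi_j,\qquad\pi_j=\frac{\mathbb P\{S_{n+1}=j\}}{n+1}.$$
The numbers $\pi_j$ are nonincreasing in $|j|$.

*Case 1: $n$ is odd and $d\le2/3$.* Here $f(x)=1-mx$ on $[-1,1]$, where $m=\mathbb P\{S_n=1\}\ge4\pi_2$. For $x\ge1$,
$$f(x)-1+mx\le\pi_2\sum_{i\ge0}(x-2i-1)_+^2\le\pi_2\,x(x-1)^2 .$$
It follows that
$$\min\{1,f(x)\}\le1-mx+\pi_2\,x(x-3d/2)^2,\qquad x\ge d-1 .$$
For $x<0$ this holds because $\pi_2(1+d/2)^2\le m$. At $x=d+Y$ the cubic $x(x-3d/2)^2$ equals $Y^3-3d^2Y/4+d^3/4$. So the left-hand side of (3.11) is at most $1-md+\pi_2d^3/4$. The right-hand side equals $1-md+\pi_2d^2/2$, which is larger.

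*Case 2: all other $n$ and $d$.* Put $\nu=d+1-j(d+1)$ and $\omega=|\nu|$. In this case $\omega\le\min\{1,d\}$.

For a function $F$, write $F_d(y)=F(d+y)$ and
$$\Lambda_y(F)=y\,F_d[-1,1,1]-F_d[-1,1,y].$$
Let $\ell$ be the linear function equal to $f_d$ at $\pm1$, and put
$$\Pi(y)=\ell(y)+f_d[-1,1,1]\,y(y^2-1),\qquad\text{so that}\qquad\Pi(y)-f_d(y)=(y^2-1)\Lambda_y(f).$$
We show that $f_d[-1,1,1]\ge0$ and that $\Pi\ge\min\{1,f_d\}$ on $[-1,\infty)$. Then (3.11) follows, because $\mathbb E\Pi(Y)\le\ell(0)$.

We have $F_d[-1,1,y]=\int F''N_y$, where $N_y$ is the tent function of area $1/2$ with knots $d-1$, $d+1$, $d+y$. Let $\max\{-1,-d\}\le y\le1$. The peak of $N_y$ is then at a nonnegative point and the midpoint of its support is positive, so $N_y(x)\ge N_y(-x)$ for $x>0$. Since $f''$ is odd and nonnegative on $(0,\infty)$, we get $f_d[-1,1,y]\ge0$.

Hence $f_d[-1,1,1]\ge0$, and $\Pi\ge f_d$ on $[\max\{-1,-d\},0]$. If $d<1$, then $\Pi$ is concave on $[-1,-d]$ and is at least $1$ at both endpoints. So $\Pi\ge1$ there.

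It remains to prove that $(y-1)\Lambda_y(f)\ge0$ for $y>0$. This quantity equals $\int f''k$, where $k=(y-1)(yN_1-N_y)$. The function $k$ vanishes to the left of $d-1$. It is linear and nondecreasing on $[d-1,d+\min\{y,1\})$, concave on $[d-1,d+1)$, and nonpositive to the right of $d+1$.

Therefore $k(x)-k(-x)$ changes sign at most once on $(0,\infty)$, from plus to minus. For $d<1$ this is because it is concave on $[0,d+1)$ and vanishes at $0$. Since $f''=j\pi_j$ with $\pi_j$ nonincreasing in $|j|$, it suffices to prove that $\int j(x)k(x)\,dx\ge0$.

Now $j=Q''$ for the $C^1$ function
$$Q(x)=\frac{x^3}6+q(x),\qquad q(x)=\frac{(x-j)-(x-j)^3}6,$$
and $q$ has period $2$. A direct computation gives
$$(y^2-1)\Lambda_y(Q)=\frac{(y-1)^2}2\Big(d(y+1)+\frac{1-3\omega^2}6(y+2)-E(y)\Big),$$
where
$$E(y)=2\int_0^1(1-\theta)\,q''\big(d+1+\theta(y-1)\big)\,d\theta,\qquad q''(x)=j(x)-x .$$
As $d\ge\omega$, it is enough to check that
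$$E(y)\le\phi(y):=\omega(y+1)+\frac{1-3\omega^2}6(y+2).$$
The linear function $\phi$ has slope at least $1/6$, and it satisfies $\phi(0)\ge1/3$ and $\phi(1)\ge(1+\omega)/2$. There are three cases.

- If $y\ge1$, then $E(y)\le\min\{1,\ \omega+(y-1)/3\}\le(1+\omega)/2+(y-1)/6\le\phi(y)$.
- If $y<1$ and $\nu\ge0$, then $E(y)=(1-y)/3-\nu\le1/3\le\phi(y)$.
- If $y<1$ and $\nu<0$, put $s=(\omega-y)_+/(1-y)$. Then $E(y)=\omega+(1-y)/3-2s^2$, and
$$\phi(y)-E(y)=\tfrac12y(1-\omega^2)-\omega(\omega-y)+2s^2 .$$
This is nonnegative if $y\ge\omega$. If $y<\omega$, then $1-\omega=(1-s)(1-y)$ and $\omega(\omega-y)\le sy(1-y)+s^2$. Hence
$$\phi(y)-E(y)\ge s^2-\tfrac12y(1-y)(3s-1)\ge s^2-\tfrac18(3s-1)_+\ge0 .$$

This proves (3.11) and the theorem. $\square$

## References

- Aleškevičienė, A. K. (1979). On the probabilities of large deviations for the maximum of sums of independent random variables. *Teor. Veroyatnost. i Primenen.* 24, 18–33.
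- Batzaya, G., Bayarmagnai, G. and Tegshjargal, T. (2026). On Bennett–Hoeffding inequalities with higher moments. arXiv:2612.46280.
- Bentkus, V. (2001). An inequality for large deviation probabilities of sums of bounded i.i.d. random variables. *Lith. Math. J.* 41.
- Bentkus, V. (2004). On Hoeffding's inequalities. *Ann. Probab.* 32, 1650–1673.
- Bentkus, V. and Juškevičius, T. (2008). Bounds for tail probabilities of martingales using skewness and kurtosis. *Lith. Math. J.* 48; arXiv:1111.6358.
- Bentkus, V., Kalosha, N. and van Zuijlen, M. (2006). On domination of tail probabilities of (super)martingales: explicit bounds. *Lith. Math. J.* 46, 1–43.
- Dzindzalieta, D. (2013). Random walks maximizing the probability to visit an interval. arXiv:1305.6735.
- Fan, X., Grama, I. and Liu, Q. (2012). Sharp large deviation probabilities for sums of independent bounded random variables. arXiv:1206.2501.
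- Fan, X., Grama, I. and Liu, Q. (2013). Cramér large deviation expansions for martingales under Bernstein's condition. *Stochastic Process. Appl.* 123; arXiv:1210.2198.
- Fan, X. and Shao, Q.-M. (2022). Cramér's moderate deviations for martingales with applications. arXiv:2204.02562.
- Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* 58, 13–30.
- Kaas, R. and Buhrman, J. M. (1980). Mean, median and mode in binomial distributions. *Statist. Neerlandica* 34.
- Kozlov, M. V. (1976). On the asymptotic behavior of the probability of non-extinction for critical branching processes in a random environment. *Theory Probab. Appl.* 21.
- Light, B. (2023). Improving Hoeffding's inequality using higher moments information. *Statist. Probab. Lett.* 201, 109882.
- Pinelis, I. (2006). Binomial upper bounds on generalized moments and tail probabilities of (super)martingales with differences bounded from above. arXiv:math/0512301.
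- Pinelis, I. (2014). On the Bennett–Hoeffding inequality. *Ann. Inst. H. Poincaré Probab. Statist.* 50; arXiv:0902.4058.
- Storopoli, J. (2026). Sharp tail bounds for adapted sums in terms of their compensators. arXiv:2612.33035.
- Talagrand, M. (1995). The missing factor in Hoeffding's inequalities. *Ann. Inst. H. Poincaré Probab. Statist.* 31.
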